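# TRIM: The Computational Value of Suboptimal Data for Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suboptimal data is usually valued in imitation learning for the demonstrations it saves. Yang, Levine and Nachum (2021) proposed using it to learn a latent action space contrastively. Does such data make any intractable imitation problem tractable, and is contrastive learning needed to exploit it? We answer both questions for their factored transition model, with an arbitrary class of finite-valued encoders and an arbitrary expert. Given suboptimal data with a known action distribution, polynomial-time imitation is *equivalent* to well-specified regression. At fixed accuracy, efficient imitation from a dimension-free number of demonstrations is *equivalent* to contrastive learning. Without suboptimal data, imitation requires regression that abstains under arbitrary covariate shift, and this also suffices whenever contrastive learning is tractable. For linear threshold encoders, random-action data gives a polynomial-time algorithm, whereas a polynomial-time algorithm using only demonstrations would solve a worst-case lattice problem.

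## 1 Introduction

Expert demonstrations are expensive, and transitions generated by poor policies are cheap. TRAIL (Yang et al., 2021) uses the cheap data to fit a factored transition model with a contrastive loss, then clones the expert in the resulting latent action space. Its analysis bounds the imitation error by the training losses. It does not say when those losses can be minimized efficiently, or whether a different method could do without them.

Counting samples cannot settle these questions. In a factored environment, polynomially many demonstrations already suffice for a learner with unlimited time, even with no suboptimal data. We therefore study running time.

To see the difficulty, consider an expert who obeys many constraints, only one of which affects the dynamics. Its demonstrations never reveal which one. A learner must then respect all of them, and their conjunction may be hard to learn even when each is easy. Random actions expose the constraint that matters.

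We make this precise by matching three imitation problems to three supervised problems, with reductions in both directions.

| Data | Equivalent problem | Scope |
|---|---|---|
| Demonstrations and suboptimal data | Regression | Theorem 1: every encoder class |
| Few demonstrations and suboptimal data | Contrastive learning | Theorem 2: every class, at fixed accuracy |
| Demonstrations alone | Selective regression | Theorem 3: known next-state encoder, or tractable contrastive learning |

Our contributions are (i) these equivalences, (ii) an algorithm, *Transition Reweighting for Imitation* (TRIM), which uses only well-specified regression and has no dependence on the number of actions, and (iii) a superpolynomial separation between imitation with and without suboptimal data under a worst-case lattice assumption (Theorem 4).

## 2 Related Work

Statistical benefits of auxiliary data are shown by Nachum and Yang (2021), Yang et al. (2021) and Chang et al. (2021). Moulin et al. (2025) imitate arbitrary experts from demonstrations alone, combining exponential weights with a maximization over critics. Viano et al. (2026) show that querying the expert weakens the required realizability assumptions. Sun et al. (2019) match next-state distributions through online interaction, and Spencer et al. (2021) combine this with density ratios. TRIM borrows exponential weights, next-state matching and reweighting from these works. It needs neither interaction nor a maximization oracle, and we show that its one oracle is necessary.

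The closest computational results concern reinforcement learning. Golowich et al. (2024) separate exploration from regression in block MDPs. Rohatgi and Foster (2025) show that two-context regression is necessary and sufficient for reward-free exploration there, and that ordinary regression suffices given resets. We follow their program of identifying minimal oracles, for a learner that never acts in the environment. Casacuberta et al. (2026) prove that producing labels indistinguishable from real ones by a class is equivalent to agnostically learning that class. Their setting has no transitions, whose value is our subject.

Selective regression is a real-valued form of the PQ learning of Goldwasser et al. (2020). Kalai and Kanade (2021) relate PQ learning to reliable learning, and our use of intersections follows an idea of Kalai et al. (2012). We also use weak labels as in co-training (Blum and Mitchell, 1998), landmark embeddings (Tosh et al., 2021), and boosting by splitting and merging (Kalai, 2004).

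## 3 Preliminaries

**Factored MDP.** The input space is $\mathcal X=\{0,1\}^N\cup\{e_1,e_2,e_3\}$. An encoder class $\Phi$, indexed by $N$ and $k$, consists of maps $\mathcal X\to[k]$. Every encoder gives the *reserved* input $e_i$ the code $i$, and gives that code to no other input. Reserved inputs can be adjoined to any class; Rohatgi and Foster (2025) likewise impose a regularity condition. The other inputs are called *ordinary*.

An MDP has horizon $H$ and finite state and action sets $S,A$, represented by bit strings. The learner is given feature maps $x(s),x(s,a)\in\mathcal X$. The MDP is *$\Phi$-factored* if
$$
T_h(s'\mid s,a)=\rho_h(s')\,K_h\big(\phi_h(x(s,a)),\,\psi_h(x(s'))\big)
$$
for unknown $\phi_h,\psi_h\in\Phi$ and unknown nonnegative functions $\rho_h,K_h$. The initial distribution is arbitrary. This is the energy-based model of Yang et al. (2021, Section 4.3) with finite codes and a general kernel. We call $z=\phi_h(x(s,a))$ the *latent action*. It is never observed.

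**Learning goal.** The expert $\pi^*$ is any Markov policy, and a demonstration is one of its trajectories $(s_1,a_1,\dots,s_{H+1})$. Let $d_h^\pi$ be the law of $s_h$ under $\pi$, and write $d_h^*$ for the expert's. An imitator must output, with probability $1-\delta$, a policy $\hat\pi$ with
$$
\mathrm{Diff}(\hat\pi,\pi^*):=\max_{h\le H+1}D_{\rm TV}(d_h^{\hat\pi},d_h^*)\le\epsilon .
$$

**Suboptimal offline data.** For each $h$, this consists of independent transitions with $s\sim d_h^{\rm off}$, $a\sim\beta_h(s)$ and $s'\sim T_h(s,a)$. Here $d_h^{\rm off}$ is the step-$h$ state law of some unknown policy, and the learner can sample from $\beta_h$. We assume coverage of the expert's states and *latent* actions:
$$
d_h^*(s,z)\le C\,d_h^{\rm off}(s,z)
$$
for a known $C$. With uniform actions, as in TRAIL, one can take $C=|A|\max_{h,s}d_h^*(s)/d_h^{\rm off}(s)$. The best $C$ can be far smaller when many actions share a code.

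**Supervised problems.** Let $\mathcal F=\{g\circ\phi:\phi\in\Phi,\ g:[k]\to[0,1]\}$. Each problem below must be solved with probability $1-\delta$ for all distributions. Predictors are arbitrary circuits with values in $[0,1]$.

- *Regression.* Given examples $(x,y)$ with $x\sim P$, $y\in\{0,1\}$ and $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal F$, find $\hat f$ with $\mathbb E_P|\hat f-f|\le\epsilon$.
- *Selective regression.* Given also unlabeled examples from an arbitrary $Q$, find $\hat f$ and a circuit for a set $G$ with $P(G^c)\le\epsilon$ and $\mathbb E_Q[|\hat f-f|\mathbf 1_G]\le\epsilon$.
- *Contrastive learning.* A *source* is a law $\Gamma(x,x')=\Gamma_1(x)\Gamma_2(x')\kappa(\phi(x),\psi(x'))$ with marginals $\Gamma_1,\Gamma_2$ and $\phi,\psi\in\Phi$. The posterior that a pair comes from $\Gamma$ rather than $\Gamma_1\times\Gamma_2$ is $R=\kappa/(1+\kappa)$. Given samples of $\Gamma$, find $\hat R$ with $\mathbb E|\hat R-R|\le\epsilon$ under the equal mixture of these two laws.

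**Efficiency.** An algorithm is *efficient* if it runs in time polynomial in $N,k,1/\epsilon,1/\delta$. An imitator may also depend polynomially on $H$ and on the size of the circuits it is given. It may further depend polynomially on $C$ if it has suboptimal data, and on $|A|$ if it does not. An algorithm is *efficient at fixed accuracy* if it runs in polynomial time for each fixed $k,H,C,\epsilon,\delta$.

## 4 The Complexity of Imitation Learning with Latent Actions

We first state the three equivalences and the separation, and then describe TRIM. Proofs are in the appendix.

### 4.1 Imitation with Suboptimal Data

No latent action is ever labeled, so it is not evident that a supervised learner can be used at all. Nevertheless, it is all that is needed.

**Theorem 1.** *For every $\Phi$, imitation with suboptimal data in $\Phi$-factored MDPs has an efficient algorithm if and only if regression does. The same holds at fixed accuracy.*

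The algorithm uses only the expert's states. The converse needs only an imitator for two steps, two actions and a uniformly random behavior policy. Solving that case therefore solves every horizon and every action space.

### 4.2 Imitation from Few Demonstrations

In Theorem 1 the number of demonstrations grows with the sample complexity of regression. The purpose of pretraining is to move that cost onto the suboptimal data. The next theorem says exactly when this can be done efficiently.

**Theorem 2.** *For every $\Phi$, the following are equivalent.*

1. *Contrastive learning is efficient at fixed accuracy.*
2. *Imitation with suboptimal data is efficient at fixed accuracy using $\mathrm{poly}(k,H,C,1/\epsilon,1/\delta)$ demonstrations, independently of $N$, $|S|$ and $|A|$.*
3. *Imitation with suboptimal data is efficient at fixed accuracy using $O(\log N)$ demonstrations, where the constant may depend on $k,H,C,\epsilon,\delta$.*

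*If contrastive learning is efficient in all parameters, so is the imitator in statement 2.*

Thus any efficient method that achieves TRAIL's goal can be turned into a contrastive learner, whether or not it has a pretraining stage or builds a representation.

### 4.3 Imitation without Suboptimal Data

Demonstrations show the consequences of the expert's own actions. The learner must also recognize the actions to which this evidence does not apply.

**Theorem 3.** *For every $\Phi$, efficient imitation from demonstrations alone implies efficient selective regression. This holds even if the imitator works only for $H=1$, two actions and known next-state codes. Conversely, efficient selective regression implies efficient imitation from demonstrations alone, provided that either the $\psi_h$ are known or contrastive learning is efficient.*

So for classes with tractable contrastive learning, suboptimal data can be dispensed with exactly when selective regression is tractable. The next theorem exhibits a basic class for which the data is needed.

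**Theorem 4.** *Let $\Phi$ encode each ordinary input by its side of an unknown halfspace.*

1. *With suboptimal data, imitation is efficient.*
2. *Without it, polynomially many demonstrations suffice given unlimited time.*
3. *An efficient imitator using demonstrations alone yields a randomized polynomial-time algorithm for the $\tilde O(n^{1.5})$-unique shortest vector problem in $n$-dimensional lattices. This holds even for one step, two actions, deterministic transitions and a deterministic optimal expert.*

Both hardness results persist if the learner also gets logged transitions from an *unknown* behavior policy with $C=1$, since that policy could be the expert. Coverage of the expert suffices statistically (Chang et al., 2021). Knowing the action distribution, as one does for random actions, has a separate computational value.

### 4.4 TRIM: Imitation by Regression

TRIM filters offline transitions to simulate its current policy, finds where the resulting states differ from the expert's, and predicts which actions lead there. It has integer parameters $M,J$ and a regression accuracy $\xi$. To *contrast* two state distributions means to mix them equally, label the first $1$ and the second $0$, and regress the label on $x(s)$.

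For each step $h$:

1. If $h=1$, set $\hat w=1$. Otherwise contrast $d_h^*$ with $d_h^{\rm off}$, clip the result $\hat f$ at $C/(1+C)$, and set $\hat w=\hat f/(1-\hat f)$.
2. For $t=1,\dots,J$:
   - **Policy.** Let $\pi_t$ draw independent candidates $a_1,\dots,a_M\sim\beta_h(s)$ and choose $a_j$ with probability proportional to $\exp\big(\sqrt{8\ln M/J}\,\sum_{i<t}q_i(s,a_j)\big)$.
   - **Filter.** Given an offline transition $(s,a,s')$, set $a_1=a$ and draw the other candidates. Keep $s'$ with probability $\hat w(s)/C$ times the probability of choosing the first candidate. Let $\tilde p_t$ be the law of a kept state.
   - **Compare.** Contrast $d_{h+1}^*$ with $\tilde p_t$. Let $B_t$ be the set where the result exceeds $1/2$.
   - **Predict.** Obtain $q_t$ by regressing $\mathbf 1[s'\in B_t]$ on $x(s,a)$ over offline transitions.
3. Output $\hat\pi_h=\frac1J\sum_t\pi_t$.

Every regression is exactly well specified, whatever errors earlier ones made. The reason is that the filter looks only at $(s,a)$, so $\tilde p_t$ remains a mixture of true transition laws.

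## 5 Conclusion

Suboptimal data reduces imitation in factored MDPs to regression, and under a lattice assumption this is a superpolynomial saving. Contrastive learning is exactly what is needed to make the number of demonstrations dimension-free as well.

Our results assume finite codes, an exact factorization, and offline states generated by some policy. We have not optimized the polynomials. We leave open the exact complexity of imitation from demonstrations alone when next-state codes are hidden and contrastive learning is intractable.

## References

- Blum, Frieze, Kannan, Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
- Blum, Mitchell (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos, Tankala (2026). Agnostic learning by imitating. arXiv:2611.05346.
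- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games*.
- Chang, Uehara, Sreenivas, Kidambi, Sun (2021). Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207.
- Goldwasser, Kalai, Kalai, Montasser (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Golowich, Moitra, Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- Kalai (2004). Learning monotonic linear functions. *COLT*.
- Kalai, Kanade (2021). Efficient learning with arbitrary covariate shift. *ALT*.
- Kalai, Kanade, Mansour (2012). Reliable agnostic learning. *JCSS*.
- Klivans, Sherstov (2009). Cryptographic hardness for learning intersections of halfspaces. *JCSS*.
- Moulin, Neu, Viano (2025). Inverse Q-learning done right. arXiv:2505.19946.
- Nachum, Yang (2021). Provable representation learning for imitation with contrastive Fourier features. arXiv:2105.12272.
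- Ralaivola, Denis, Magnan (2006). CN = CPCN. *ICML*.
- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Spencer, Choudhury, Venkatraman, Ziebart, Bagnell (2021). Feedback in imitation learning. arXiv:2102.02872.
- Sun, Vemula, Boots, Bagnell (2019). Provably efficient imitation learning from observation alone. arXiv:1905.10948.
- Tosh, Krishnamurthy, Hsu (2021). Contrastive learning, multi-view redundancy, and linear models. *ALT*.
- Viano, Moulin, Huang, Cevher, Amortila, Foster (2026). When does on-policy interaction help? arXiv:2607.29617.
- Yang, Levine, Nachum (2021). TRAIL: near-optimal imitation learning with suboptimal data. arXiv:2110.14770.

# Appendix

Every subroutine call and empirical estimate uses fresh samples. We divide the failure probability among them and argue on the event that all succeed. For a measure $p$, write $p(g)=\sum_xp(x)g(x)$.

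When the step $h$ is fixed, we omit it. Then $T_z$ is the next-state law of code $z$, $p^*=d^*_{h+1}$, and $p_\pi$ is the law of $s'$ when $s\sim d_h^*$ and $a\sim\pi(s)$. We write $\mathbb E_\pi$ for expectation over this $(s,a)$.

## A Proofs for Foundational Lemmas

**Lemma 5.** *In a $\Phi$-factored MDP:*

1. *For any set $B$, $T_h(B\mid s,a)=f(x(s,a))$ for some $f\in\mathcal F$.*
2. *If $p,p'$ are mixtures of the laws $T_z$, then $p(s')/(p(s')+p'(s'))=f(x(s'))$ for some $f\in\mathcal F$, wherever the ratio is defined.*
3. *Every Markov policy satisfies $\mathrm{Diff}(\pi,\pi^*)\le\sum_hD_{\rm TV}(p_{\pi_h},d_{h+1}^*)$.*

*Proof.* The first claim is immediate. For the second, $p$ and $p'$ are each $\rho_h$ times a function of $\psi_h$, and $\rho_h$ cancels. For the third, data processing gives $D_{\rm TV}(d^\pi_{h+1},p_{\pi_h})\le D_{\rm TV}(d_h^\pi,d_h^*)$. Apply the triangle inequality and induct. ∎

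We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $M$ choices, $J$ rounds, payoffs in $[0,1]$ and rate $\sqrt{8\ln M/J}$, its average payoff is at least that of the best choice minus $\sqrt{\ln M/(2J)}$. The next lemma is essentially the method of Moulin et al. (2025).

**Lemma 6.** *Let $\mathcal Q$ be a finite set of functions $S\times A\to[0,1]$. From $\mathrm{poly}(\log|\mathcal Q|,\log|A|,1/\xi,1/\delta)$ demonstrations one can find $\pi$ with $|\mathbb E_{\pi^*}q-\mathbb E_\pi q|\le\xi$ for all $q\in\mathcal Q$. The time is polynomial in $|\mathcal Q|$, $|A|$, the sample size and the cost of evaluating each $q$.*

*Proof.* Close $\mathcal Q$ under $q\mapsto1-q$. Run exponential weights over $A$ at every state. In round $t$, choose the payoff $q_t\in\mathcal Q$ to maximize an estimate of $\mathbb E_{\pi^*}q-\mathbb E_{\pi_t}q$ that is accurate to $\xi/4$. For every $q$, the gap of the average policy is at most the average gap of the $q_t$ plus $\xi/2$. This is at most $\sqrt{\ln|A|/(2J)}+\xi/2$. Take $J\ge2\ln|A|/\xi^2$. ∎

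Next we extract a small next-state code from a contrastive predictor. For a source $\Gamma$ and a map $b$ on $\mathcal X$, let $\mathcal L_b$ be the linear space of signed measures $\Gamma_2\cdot(g\circ b)$. Distances to $\mathcal L_b$ are in $\ell_1$.

**Lemma 7.** *Let $\nu_z=\Gamma_1(\phi=z)$. With one contrastive call at accuracy $\mathrm{poly}(\eta,\delta,1/k)$ and polynomial additional time, one can find $b:\mathcal X\to[k]$ with*
$$
\sum_z\nu_z\,\mathrm{dist}\big(\Gamma(\cdot\mid\phi=z),\mathcal L_b\big)\le\eta .
$$

*Proof.* Set $\sigma=\eta/(2k)$ and $\tau=\eta\sigma^2/(2k+50)$. Draw $x_1,\dots,x_r\sim\Gamma_1$ and $x'_1,\dots,x_r'\sim\Gamma_2$ with $r=O(\tau^{-1}\log(k/\delta))$. Then every code of mass at least $\tau$ appears on its side.

Let $v(x')=(R(x_i,x'))_{i\le r}$, which depends only on $\psi(x')$, and let $\hat v$ be its estimate. Call $x'$ *accurate* if $\|\hat v(x')-v(x')\|_\infty\le\tau$. Contrastive accuracy $\xi$ gives $\mathbb E\|\hat v-v\|_\infty\le2r\xi$. By Markov's inequality, a polynomially small $\xi$ makes all $x_j'$ accurate and leaves at most $\tau$ of the mass of $\Gamma_2$ inaccurate.

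Choose as centers a maximal subset of the $x_j'$ whose $\hat v$ values are pairwise more than $2\tau$ apart. Centers have distinct codes, so there are at most $k$. Let $b(x')$ be the nearest center under $\hat v$. If $x'$ is accurate and its code was sampled, this center is within $4\tau$ under $\hat v$, hence within $6\tau$ under $v$. The remaining $x'$ have mass at most $(k+1)\tau$.

Fix $z$ with $\nu_z\ge\sigma$. Then $\kappa(z,\cdot)\le1/\sigma$, because $\sum_z\nu_z\kappa(z,\cdot)=1$ on the support of $\Gamma_2$. Also $|\kappa-\kappa'|=(1+\kappa)(1+\kappa')|R-R'|$. Replacing $\kappa(z,\psi(x'))$ by its value at the center therefore costs at most $24\tau/\sigma^2+(k+1)\tau/\sigma\le\eta/2$ in $L^1(\Gamma_2)$. The other codes contribute at most $k\sigma=\eta/2$. ∎

The features of a random transition form a source. In that case Lemma 7 also holds for laws of states, since their densities relative to the next-state marginal are the same functions of $x(s')$.

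The last lemma is a form of the boosting argument of Kalai (2004).

**Lemma 8.** *Let $\gamma=\epsilon^2/4$. Suppose a weak learner, on every regression problem with $\mathrm{Var}f\ge\gamma$, returns $r:\mathcal X\to[0,1]$ with $|\mathrm{Cov}(r,f)|\ge\gamma^2/16$. Then $\mathrm{poly}(1/\epsilon)$ calls on conditional distributions, with polynomial overhead, solve regression to accuracy $\epsilon$.*

*Proof.* Put $\theta=\gamma^2/32$ and $\sigma=\theta\sqrt{\gamma/8}$. Maintain a predictor $\hat f$, initially zero, whose values are multiples of $\sigma$. It has at most $L=1+1/\sigma$ level sets.

In each round, estimate their masses and run the weak learner on a collection containing every level set of mass at least $\gamma/L$ and none of mass below $\gamma/(2L)$. Split each of these according to its $r$, rounded down to a multiple of $\theta$. If $f$ has conditional variance at least $\gamma$ on the set, the rounded $r$ has covariance at least $\theta$ with $f$ in absolute value. By Cauchy–Schwarz, the split lowers the conditional variance by at least $\theta^2$.

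Let $V\le\mathbb E(\hat f-f)^2$ be the average conditional variance before splitting. If $V\ge3\gamma$, the sets with mass at least $\gamma/L$ and variance at least $\gamma$ have total mass at least $\gamma$. Splitting then lowers $V$ by at least $\gamma\theta^2$. It never raises $V$.

Estimate the means of $f$ on the new cells to overall $L^2$ error $\sigma$, and round them down to multiples of $\sigma$. This adds at most $4\sigma^2=\gamma\theta^2/2$ to the squared error. The new predictor thus has squared error at most
$$
\max\{\mathbb E(\hat f-f)^2-\gamma\theta^2/2,\ 4\gamma\}.
$$
After $\lceil2/(\gamma\theta^2)\rceil$ rounds this is at most $\epsilon^2$. The predictor is a branching program of polynomial size. ∎

## B Proofs for Major Theorems

### B.1 Proof of Theorem 1

**From regression to imitation.** Fix a step of TRIM. By Lemma 5, each of its regressions is well specified.

*Reweighting.* Let $w=d^*/d^{\rm off}\le C$. The first regression has target $w/(1+w)$. The map $u\mapsto u/(1-u)$ is $(1+C)^2$-Lipschitz below the clipping level, so $\mathbb E_{d^{\rm off}}|\hat w-w|\le8C^2\xi$.

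The candidates are exchangeable, so the filter keeps $(s,a)$ with total mass $d^{\rm off}(s)\hat w(s)\pi_t(a\mid s)/(CM)$. When $8C^2\xi\le1/2$, it therefore accepts with probability at least $1/(2CM)$, and
$$
D_{\rm TV}(\tilde p_t,p_{\pi_t})\le8C^2\xi .
$$

*Comparison.* Let $g=p^*/(p^*+\tilde p_t)$, with estimate $\hat g$. Wherever $B_t$ differs from $\{g>1/2\}$, we have $|p^*-\tilde p_t|\le2(p^*+\tilde p_t)|\hat g-g|$. Hence $p^*(B_t)-\tilde p_t(B_t)\ge D_{\rm TV}(p^*,\tilde p_t)-4\xi$, and so
$$
D_{\rm TV}(p^*,p_{\pi_t})\le p^*(B_t)-p_{\pi_t}(B_t)+20C^2\xi. \tag{1}
$$

*Prediction.* For $z=\phi(x(s,a))$, let $\lambda(s,a)=\pi^*(z\mid s)/\beta(z\mid s)$, and define the policy $\pi^\circ=\lambda\beta$. It selects latent actions as the expert does, so $p_{\pi^\circ}=p^*$. Coverage gives $w\lambda\le C$. Also $\pi_t\le M\beta$. The error of $q_t$ is therefore at most $C\xi$ under $\pi^\circ$ and at most $CM\xi$ under $\pi_t$. With (1),
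$$
D_{\rm TV}(p^*,p_{\pi_t})\le\mathbb E_{\pi^\circ}q_t-\mathbb E_{\pi_t}q_t+22C^2M\xi. \tag{2}
$$

*Regret.* Draw $s\sim d^*$ and $M$ candidates, and let $\Lambda=\frac1M\sum_j\lambda(s,a_j)$. We have $\mathbb E[\Lambda\mid s]=1$. Since $w\lambda\le C$, we also have $\mathbb E_\beta\lambda^2\le C$. Thus $\mathbb E|\Lambda-1|\le\sqrt{C/M}$. For $\bar q=\frac1J\sum_tq_t$,
$$
\mathbb E_{\pi^\circ}\bar q
=\mathbb E\frac1M\sum_j\lambda(s,a_j)\bar q(s,a_j)
\le\mathbb E\max_j\bar q(s,a_j)+\sqrt{C/M}.
$$
Apply the exponential weights bound to each state and candidate list, and average (2) over $t$. This gives
$$
D_{\rm TV}(p^*,p_{\hat\pi_h})\le\sqrt{C/M}+\sqrt{\ln M/(2J)}+22C^2M\xi .
$$
Take $M=\lceil9CH^2/\epsilon^2\rceil$, $J=\lceil9H^2\ln M/\epsilon^2\rceil$ and $\xi=\epsilon/(66C^2MH)$. Lemma 5 yields $\mathrm{Diff}\le\epsilon$.

**From imitation to regression.** We first describe a *go/stop MDP*, used again in B.3. Let $P,Q$ be subprobability measures on ordinary inputs, let $f\in\mathcal F$, and put $\mu=(1-\alpha)P+\alpha Q$. Each state is an input and is its own feature.

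- The initial state is $x$ with probability $\mu(x)$, and $e_3$ otherwise.
- At $x$, the action *go* has feature $x$. It leads to $e_1$ with probability $f(x)$, and to $e_2$ otherwise.
- The action *stop*, and both actions at $e_3$, have feature $e_3$ and lead to $e_3$.

This MDP is $\Phi$-factored. The expert goes at $x$ with probability $(1-\alpha)P(x)/\mu(x)$. Equivalently, it goes on draws from $P$ and stops on all other draws.

Suppose a policy stops at $x$ with probability $r(x)$, and its final state law is within $2\eta$ of the expert's. The events $\{e_1\}$ and $\{e_1,e_2\}$ give
$$
|\mu((1-r)g)-(1-\alpha)P(g)|=|\mu(rg)-\alpha Q(g)|\le2\eta
\qquad(g\in\{f,1\}). \tag{3}
$$

Now take a regression problem $(D,f)$. We may assume that $D$ is on ordinary inputs, since the three reserved values can be estimated directly. Set
$$
P=\tfrac12D,\qquad Q=\tfrac12D(1-f),\qquad\text{so that}\qquad\mu=\tfrac12D(1-\alpha f).
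$$
Prepend a step with one state and two actions, whose features are $e_1,e_2$. They lead to $\frac12D(1-\alpha f)$ and $\frac12D(1+\alpha f)$ respectively, with the remaining mass on $e_3$. The expert takes the first action. The two-step MDP is $\Phi$-factored, and the uniform policy covers the expert with $C=4$.

All the data can be simulated from labeled examples $(x,y)$.

- For a demonstration, with probability $1-\alpha$ keep $x$ with probability $1/2$, go, and use $y$ as the outcome. Otherwise keep $x$ with probability $(1-y)/2$ and stop. An input that is not kept is replaced by $e_3$.
- For an offline transition at the first step, keep $x$ with probability $(1\mp\alpha y)/2$, according to the action.
- At the second step the uniform policy's state law is $\frac12D+\frac12\delta_{e_3}$. The label is not needed to draw the state, so it supplies the outcome of *go*.

Let $\mathrm{Var}f\ge\gamma$. Set $\alpha=\gamma/8$ and run the imitator at accuracy $\eta=\alpha^2/8$. Its second-step state law is within $\eta$ of the expert's, so its second-step rule satisfies (3). Taking $g=1$ gives $\mathbb E_Dr\le2\alpha$. Combining the two cases, with $\bar f=\mathbb E_Df$, gives
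$$
\big|\mathbb E_D[r(1-\alpha f)(f-\bar f)]+\alpha\,\mathrm{Var}f\big|\le8\eta=\alpha^2 .
$$
Removing the factor $1-\alpha f$ costs at most $\alpha\mathbb E_Dr\le2\alpha^2$. Hence $|\mathrm{Cov}(r,f)|\ge\alpha\gamma-3\alpha^2\ge\gamma^2/16$, and Lemma 8 applies.

In both directions, the accuracy and confidence of each call are independent of $N$. This proves the claim at fixed accuracy. ∎

### B.2 Proof of Theorem 2

Statement 2 trivially implies statement 3.

**From 1 to 2.** Contrastive learning solves regression. Replace each label by a fair coin with probability $1/2$, so that the new target $f$ and its mean $\bar f$ lie in $[1/4,3/4]$. Pair $x$ with $e_1$ if the label is $1$, and with $e_2$ otherwise. Then $R(x,e_1)\le3/4$ and $f=\bar fR/(1-R)$ at $(x,e_1)$, so estimates of $R$ and $\bar f$ give one of $f$. We use this for the *Predict* step of TRIM, which needs no demonstrations.

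It remains to perform the contrasts with few demonstrations. At step $h+1$ they involve the laws $p^*$, $\tilde p_t$ and $d^{\rm off}_{h+1}$. Let $\nu$ be the offline latent action law at step $h$, and let $p^{\rm off}=\sum_z\nu_zT_z$.

For $i=1,2$, form a source as follows. With probability $1/2$, output the features of an offline transition. Otherwise output $(e_i,x(s'))$ with $s'\sim d_{h+1}^{\rm off}$. Both sources have next-state marginal $m=(p^{\rm off}+d^{\rm off}_{h+1})/2$. In source $i$, each code $z\ne i$ has mass $\nu_z/2$ and conditional law $T_z$.

Apply Lemma 7 to both sources and let $b$ be the pair of resulting codes. Then
$$
\sum_z\nu_z\,\mathrm{dist}(T_z,\mathcal L_b)\le4\eta .
$$
The laws $p^*$ and $\tilde p_t$ are mixtures of the $T_z$ with weights at most $2CM\nu_z$. Moreover $d_{h+1}^{\rm off}=2m-p^{\rm off}$. So all three are within $\zeta=8CM\eta$ of $\mathcal L_b$.

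Let $p,p'$ be two of them, with approximations $\ell,\ell'\in\mathcal L_b$. Taking positive parts, we may assume $\ell,\ell'\ge0$. The ratio $\bar g=\ell/(\ell+\ell')$ is a function of $b$, defined arbitrarily on cells where both vanish. The target $g=p/(p+p')$ satisfies
$$
(p+p')|g-\bar g|=|p(1-\bar g)-p'\bar g|\le|p-\ell|+|p'-\ell'| .
$$
Thus $g$ is within $\zeta$ in mean of a function of $b$, and within $2\zeta$ of $\mathbb E[g\mid b]$.

Choose $\eta$ so that $\zeta=\xi/4$. Averaging the labels within each of the $k^2$ cells now attains accuracy $\xi$ from $\mathrm{poly}(k,1/\xi,1/\delta)$ samples. There are at most $H(J+1)$ contrasts, which gives the stated number of demonstrations. All overheads are polynomial, which also proves the last sentence of the theorem.

**From 3 to 1.** By Theorem 1, regression is efficient at fixed accuracy. Given a source $\Gamma$, build a one-step MDP with state $(x_1,x_2)\sim\Gamma_1\times\Gamma_1$. Action $a\in\{1,2\}$ has feature $x_a$ and leads to $x'\sim\Gamma(\cdot\mid x_a)$. Uniform-action data can be simulated, and covers every expert with $C=2$.

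For each code $z$, let expert $z$ take action $1$ exactly when $\phi(x_1)=z$. Its next-state density relative to $\Gamma_2$ is
$$
1-\nu_z+\nu_z\kappa(z,\psi(x')). \tag{4}
$$

Let $n=O(\log N)$ be the number of demonstrations needed at accuracy $\xi$. Draw $n$ states, together with a successor for each action. Run the imitator, within its time bound, on each of the $2^n$ assignments of actions to these states. For every $z$, the assignment made by expert $z$ is a correctly distributed set of its demonstrations. We need only these $k$ runs, and the calls that build on them, to succeed.

For an output policy $\pi$, draw a uniform-action transition and label it $1$ with probability $\pi(a\mid s)$. The mean label given $x'$ is $p_\pi(x')/(2\Gamma_2(x'))$, which lies in $\mathcal F$. Regress it to accuracy $\xi$, double the result, and round down to a multiple of $\xi$. For the run belonging to $z$, this approximates (4) within $5\xi$ in $L^1(\Gamma_2)$.

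Enumerate the $2^{kn}$ tuples of $k$ runs. For each, let $b(x')$ list the $k$ rounded values, so that $b$ has at most $L=(1+2/\xi)^k$ cells. Define
$$
f_j(x)=\Gamma(b=j\mid x),\qquad p_j=\Gamma_2(b=j),\qquad \bar\kappa(x,x')=f_{b(x')}(x)/p_{b(x')}.
$$
Here $\bar\kappa$ is the average of $\kappa$ over the cell of $x'$. For the correct tuple, each $\nu_z\kappa(z,\psi(\cdot))$ is within $5\xi$ of a function of $b$. Therefore $\mathbb E_{\Gamma_1\times\Gamma_2}|\kappa-\bar\kappa|\le10k\xi$.

Regress each $f_j\in\mathcal F$ and estimate each $p_j$, to accuracy $\xi/L$. On cell $j$ put $\hat R=\hat f_j/(\hat f_j+\hat p_j)$, with $0/0=0$. Since $\hat f_j(1-\hat R)=\hat p_j\hat R$, the contrastive error is
$$
\tfrac12\mathbb E_{\Gamma_1\times\Gamma_2}|\kappa(1-\hat R)-\hat R|
\le5k\xi+\tfrac12\sum_j\big(\mathbb E|\hat f_j-f_j|+|\hat p_j-p_j|\big)\le(5k+1)\xi .
$$

Finally, select a tuple by its squared loss on held-out real and independent pairs, estimated to within $\xi/2$. Excess squared loss equals $\mathbb E(\hat R-R)^2$, so the selected predictor has error at most $\sqrt{(5k+2)\xi}$. Take $\xi=\epsilon^2/(5k+2)$. For fixed $k,\epsilon,\delta$, the total time is $2^{kn}\mathrm{poly}(N)=\mathrm{poly}(N)$. ∎

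### B.3 Proof of Theorem 3

**From imitation to selective regression.** With no offline data to simulate, the reduction in B.1 needs only the one-step go/stop MDP, whose next-state codes are known. So regression is efficient.

Given $(P,Q,f)$ and $\epsilon\le1/4$, learn $\hat f$ with $\mathbb E_P|\hat f-f|\le\xi$, for $\xi$ chosen below. Partition $[0,1]$ into $L=\lceil1/\epsilon\rceil$ intervals $I_v$ of length at most $\epsilon$. Let $P_v,Q_v$ be the restrictions of $P,Q$ to ordinary inputs with $\hat f\in I_v$, and let
$$
f_v=\mathbf 1[\mathrm{dist}(f,I_v)>\epsilon]\in\mathcal F .
$$
Markov's inequality gives $P_v(f_v)\le\xi/\epsilon$.

Consider the go/stop MDP for $(P_v,Q_v,f_v)$ with $\alpha=\epsilon/L$. Let the imitator use $n$ demonstrations at accuracy $\eta=\alpha^2$. Simulate them by letting every *go* end at $e_2$. The simulation differs from a true sample with probability at most $n\xi/\epsilon$. Choose $\xi\le\epsilon\eta$ polynomially small, so that this fits within the failure probability.

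Let $r_v$ be the resulting stopping rule. By (3),
$$
(1-\alpha)P_v(r_v)\le\alpha+2\eta,\qquad \alpha\,Q_v((1-r_v)f_v)\le3\eta .
$$
Put an ordinary $x$ with $\hat f(x)\in I_v$ into $G$ when $r_v(x)<1/2$. Summing over $v$, the rejected $P$-mass is $O(L\alpha)=O(\epsilon)$. The accepted $Q$-mass on which $|\hat f-f|>2\epsilon$ is at most $6L\alpha=6\epsilon$.

Accept a reserved input if its $P$-mass, estimated to within $\epsilon$, is at least $2\epsilon$. The error there is at most $\xi/\epsilon\le\epsilon$. Rescaling $\epsilon$ completes this direction.

**From selective regression to imitation.** Fix $h$. Let $P$ and $Q$ be the laws of $x(s,a)$ for $s\sim d^*$, with expert and uniform actions respectively. Let $\nu$ be the expert's latent action law. Suppose selective regression at accuracy $\xi$ and failure probability $\delta'$ uses $n_0$ labeled samples. Put
$$
\zeta=(2|A|+2k+4)\xi,\qquad\sigma=\min\{\xi,\delta'/n_0\}/k .
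$$
Call a code $z$ *rare* if $\nu_z<\sigma$.

Apply Lemma 7 to the expert's transitions with $\eta=\sigma\zeta$, or take $b=\psi_h$ if it is known. Then $\mathrm{dist}(T_z,\mathcal L_b)\le\zeta$ for every code that is not rare.

Let $f_j(x(s,a))=T(b=j\mid s,a)$ for $j\in[k]$, and let $f_0$ indicate the rare codes. All these functions lie in $\mathcal F$. Run selective regression for each. Demonstrations supply the labels for $j\ge1$. For $j=0$ use all-zero labels, which are all correct with probability at least $1-n_0k\sigma\ge1-\delta'$. Let $G$ be the intersection of the accepted sets.

By Lemma 6, find $\pi$ that matches the expert's means of $\hat f_0,\dots,\hat f_k$ and $\mathbf 1_G$ within $\xi$. The expert leaves $G$ with probability at most $(k+1)\xi$, so $\pi$ does so with probability at most $(k+2)\xi$. Both feature laws are at most $|A|Q$. Hence
$$
|\mathbb E_{\pi^*}f_j-\mathbb E_\pi f_j|\le\zeta\qquad(0\le j\le k).
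$$

The case $j=0$ shows that rare codes have mass at most $2\zeta$ under $\pi$. Their mass under the expert is at most $\zeta$. Therefore $p^*-p_\pi$ is within $5\zeta$ of some $\ell\in\mathcal L_b$. Since $\ell$ has constant sign on each cell, $\|\ell\|_1=\sum_j|\ell(b=j)|$. The cases $j\ge1$ now give
$$
\|p^*-p_\pi\|_1\le(k+10)\zeta .
$$
Choose $\xi$ to make this at most $\epsilon/H$, and apply Lemma 5. ∎

### B.4 Proof of Theorem 4

We use two published results about halfspaces over $\{0,1\}^N$.

- Under any distribution, halfspaces are PAC learnable with random classification noise of rate at most $1/2-\tau$ in time $\mathrm{poly}(N,1/\tau,1/\epsilon,1/\delta)$ (Blum et al., 1998).
- If intersections of $N$ halfspaces are PAC learnable in polynomial time, with any hypothesis class, then the $\tilde O(n^{1.5})$-unique shortest vector problem has a randomized polynomial-time algorithm (Klivans and Sherstov, 2009).

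**Part 1.** By Theorem 1 it suffices to solve regression on ordinary inputs. We symmetrize the noise (compare Ralaivola et al., 2006). Let $f$ take the values $g_0,g_1$ on the two sides of the halfspace. If $|g_1-g_0|\le\xi$, a constant predictor has error $O(\xi)$.

Otherwise let $\bar g=(g_0+g_1)/2$, and relabel each example $1$ with probability $(1+y-\bar g)/2$. This gives a halfspace with noise rate at most $1/2-\xi/4$. If the noisy learner uses $n_0$ samples, an error of $\delta'/n_0$ in $\bar g$ changes their law by at most $\delta'$. So try every $\bar g$ on a grid of that spacing, learn to error $\xi$, and fit the mean label on each side of the hypothesis. Selecting among these predictors and the constant one by held-out squared loss gives error $O(\sqrt\xi)$.

**Part 2.** Apply Lemma 6 to the indicators $\mathbf 1[\phi(x(s,a))\in B]$, for $\phi\in\Phi$ and $B\subseteq[k]$. There are $2^{O(N^2)}$ of them. Matching their means within $\epsilon/H$ matches the latent action law, and hence the next-state law, within $\epsilon/H$ in total variation.

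**Part 3.** Let $c=c_1\wedge\dots\wedge c_N$ be an intersection of halfspaces, and let $D^+,D^-$ be the laws of its positive and negative examples. We may assume that each label has probability at least $\epsilon$, since otherwise a constant hypothesis suffices.

Define $N$ one-step MDPs with the same initial law. The state consists of independent $x^+\sim D^+$ and $x^-\sim D^-$ in random order, and an action selects one of them as its feature. In MDP $i$, selecting $x$ leads to $e_1$ if $c_i(x)=1$, and to $e_2$ otherwise. The expert selects $x^+$. It is deterministic and always reaches $e_1$, so it is optimal for that goal.

The demonstrations have the same law in all $N$ MDPs, and can be generated from examples of $c$. Run the imitator once, with accuracy $\epsilon^2/N$ and failure probability $\delta/N$. By a union bound, its output succeeds in all $N$ MDPs. Every $x^-$ violates some $c_i$, so the output selects $x^-$ with probability at most $\epsilon^2$.

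Let $W(x',x)$ be the probability that it selects the first argument when the two are shown in random order. Thus $W(x',x)+W(x,x')=1$. Define
$$
u(x)=\mathbb E_{x'\sim D^-}W(x',x).
$$
Markov's inequality gives $D^+(u>\epsilon)\le\epsilon$. For $U=\{u\le2\epsilon\}$ and independent $x,x'\sim D^-$, symmetry gives
$$
\tfrac12D^-(U)^2=\mathbb E\big[W(x',x)\mathbf 1_U(x)\mathbf 1_U(x')\big]\le2\epsilon\,D^-(U),
$$
so $D^-(U)\le4\epsilon$.

Estimate $u$ to within $\epsilon/2$ from a stored sample of $D^-$, and predict $1$ when the estimate is at most $3\epsilon/2$. This learns $c$ to error $O(\epsilon)$ in polynomial time. The theorem of Klivans and Sherstov completes the proof. ∎
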